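# Two Cox Models Fit Every Two-Arm Trial: A Representation Theory And Its Applications In Oncology

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed separation and crossing of survival curves in cancer trials are often attributed to hidden subgroups, each obeying proportional hazards with its own baseline hazard. We determine what the survival curves of a randomized trial can say about this explanation.

With two arms they can never contradict it. Every pair of survival curves whose hazard ratio is piecewise Lipschitz and bounded away from zero and infinity is exactly a Dual Cox model, that is, a mixture of two Cox models. This holds however often the curves cross, and the two subgroup hazard ratios can be taken arbitrarily close to zero and infinity.

With $J$ arms, $J^2-J+2$ classes reproduce any curves with bounded hazard ratios. A mixture of $K$ Cox models can be refuted if and only if $K<K_J$, where $K_2=2$, $K_3=5$ and $J(J+1)/2-1\le K_J\le (J-1)^2+1$. In the other direction, $K+1$ arms identify almost every $K$-class mixture without labels or covariates, whereas $K$ arms in general do not.

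Finally, we treat trials in which response is recorded in the experimental arm. There, a third class destroys identification of the subgroup hazard ratio, and a fourth removes every testable restriction.

## 1 Introduction

### 1.1 Medical Research Background

Trials of immunotherapies and targeted agents often produce survival curves that separate late, converge again or cross [1]. A single Cox model [2] cannot describe such curves. A natural explanation is that the trial mixes two kinds of patients. The drug has a constant effect on each kind, and the overall hazard ratio changes only because the composition of the survivors changes.

If this explanation is right, and one kind of patient is harmed, then the drug should be given selectively. We therefore need to know which curves it can produce, whether a good fit is evidence for it, and when the subgroup effects can be recovered.

### 1.2 Statistical Analysis Technique

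Chen, Hu and Zhou (2023) [3] formalized the explanation as the Dual Cox model, building on the finite mixture Cox model of [4, 5]. They suggested that it approximates many survival models well, and applied it to two trials with crossing curves.

We show that for two arms the approximation is exact and essentially universal. We then answer the three questions above for any number $J$ of arms and $K$ of classes, with treatment as the only covariate.

| Number of classes | What the $J$ survival curves determine |
|---|---|
| $K\le J-1$ | Almost every mixture is identified (Theorem 3). |
| $J\le K<K_J$ | Identification can fail, but the model can be refuted (Theorems 2 and 3). |
| $K\ge K_J$, where $K_J$ has order $J^2$ | No test of the model has power above its level (Theorem 2). |
| $K\ge J^2-J+2$, or $K=J=2$ | Every regular trial is fitted exactly (Theorems 1 and 2). |

Counting unknown functions suggests that $J$ baselines should fit $J$ curves. The count ignores the requirement that each cumulative baseline hazard be nondecreasing. It turns out to give the right answer for $J=2$ and the wrong answer for every $J\ge3$.

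### 1.3 Paper Structure And Section Arrangement

In Section 2, related models are reviewed and the problem is defined. In Section 3, the regularity conditions are listed and the theorems are proven. In Section 4, examples are given, including the hazard ratios reported for the PRIME and PACCE trials. In Section 5, we conclude and discuss what remains open.

## 2 A Representation Theory For Cox Mixtures

### 2.1 Literature Review

#### 2.1.1 Finite Mixture Cox Model

Eng and Hanlon (2014) [4] and You et al. (2018) [5] gave each latent class its own coefficients and its own unspecified baseline hazard. Nagpal et al. (2021) [6] developed a neural network version. Chen, Hu and Zhou [3] took two classes, responders and non-responders, with membership observed in the experimental arm. These papers concern fitting and estimation. They do not determine which curves the model contains.

#### 2.1.2 Mixtures With A Common Baseline Hazard

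Elbers and Ridder (1982) [7] and Heckman and Singer (1984) [8] proved identification theorems for frailty models, in which all subjects share one baseline shape and one covariate effect. The Logistic-Cox mixture of Wu et al. (2016) [9] lets the effects differ but keeps the common baseline.

A common shape is restrictive. With two classes, the difference between the arms is a combination of four exponentials in the cumulative baseline hazard. Unless it vanishes identically, it has at most three zeros, one of them at time zero. The curves therefore cross at most twice.

#### 2.1.3 Unrestricted Latent Heterogeneity

Hernán (2010) [10] and Martinussen et al. [11] explained how selection of survivors distorts a hazard ratio. Post et al. [12] computed the distortion under frailty and effect modification, and showed by examples that very different causal effects can give the same observed hazard ratio. Liu (2026) [13] obtained sharp identified sets for individual hazards.

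The last two papers are the closest to our question. The first works forward from specified latent distributions. The second decomposes one curve at a time into arbitrarily many unrestricted components. Here the curves are arbitrary, the number of classes is fixed, the arms share the class weights, and each class obeys proportional hazards exactly.

Our identification threshold resembles that of Hall and Zhou (2003) [14], who need three conditionally independent measurements per subject to identify two classes. In a trial each subject is seen in only one arm, so their method does not apply.

### 2.2 The Model

• **Assumptions and Notations**

There are $J\ge2$ arms, arm 1 is the control, and follow-up is a finite interval $[0,\tau]$. A *trial* is a tuple $S=(S_1,\dots,S_J)$ of continuous nonincreasing functions with $S_j(0)=1$ and $S_j(\tau)>0$. We write $F_j=1-S_j$ and identify distribution functions with measures.

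Let $\mathcal M_K$ be the set of trials of the form

$$S_j(t)=\sum_{k=1}^K\pi_k\exp\{-\theta_{jk}H_k(t)\},\qquad j=1,\dots,J.\tag{1}$$

The weights $\pi_k\ge0$ sum to one and, by randomization, do not depend on the arm. The hazard ratios $\theta_{jk}$ are positive, with $\theta_{1k}=1$. Each *baseline* $H_k$ is finite, continuous and nondecreasing, with $H_k(0)=0$. The Dual Cox model is the case $J=K=2$. Class membership is unobserved, except in Section 3.5.

• **Observed Data**

Each arm has positive allocation probability. Within an arm, censoring is independent of survival and has a fixed law on $[0,\tau]$ with positive mass at $\tau$. The law of the data and the trial $S$ then determine each other.

## 3 Theoretical Properties

### 3.1 Regularity Conditions

**A.** There are $M<\infty$ and measurable functions $r_j$ with values in $[1/M,M]$ such that
$$-\log S_j(t)=\int_0^{-\log S_1(t)}r_j(z)\,dz .$$

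**B.** $J=2$, and $r=r_2$ is piecewise Lipschitz with finitely many pieces. Jumps are allowed.

**C.** $J\ge K+1\ge3$ and all $\pi_k>0$. Write $\theta_k=(\theta_{jk})_{j\le K+1}$ and $\theta_k^2=(\theta_{jk}^2)_{j\le K+1}$. For every $k$, we have $\det(\theta_1,\dots,\theta_K,\theta_k^2)\ne0$ and $\theta_{2k}\neq1$, and $(\theta_{3k}-1)/(\theta_{2k}-1)$ is irrational.

**D.** The baselines are drawn at random, in such a way that $(H_k(t_i))_{k\le K,\,i\le m}$ has a joint density for every $m$ and all distinct $t_1,\dots,t_m\in(0,\tau]$.

In A, $r_j$ is the overall hazard ratio, expressed as a function of the control cumulative hazard. Conditions A and B hold whenever both hazards are piecewise Lipschitz and bounded away from zero.

Conditions C and D give the meaning of "almost every mixture". Condition C excludes a Lebesgue null set of parameters. Condition D holds, for example, if the baseline hazards are independent geometric Brownian motions.

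### 3.2 Exact Representation Of Two Arms

**Theorem 1 (Universality of the Dual Cox model).** *Assume A and B.*

*(a) Suppose $r$ is Lipschitz, and define*
$$b_0=\operatorname{ess\,sup}\max\Big\{1,\ r,\ r-\frac{r'}{r}\Big\},\qquad \frac1{a_0}=\operatorname{ess\,sup}\max\Big\{1,\ \frac1r,\ \frac1r+\frac{r'}{r^2}\Big\}.$$
*For every $0<a<a_0$ and $b>b_0$ there are $p\in(0,1)$ and baselines $H_1,H_2$ such that, on $[0,\tau]$,*
$$S_1=pe^{-H_1}+(1-p)e^{-H_2},\qquad S_2=pe^{-aH_1}+(1-p)e^{-bH_2}.\tag{2}$$

*(b) Whether or not $r$ has jumps, (2) holds with $(a,b)=(1/N,N)$ for all large $N$, with weights $p$ that converge to a limit in $(0,1)$.*

If one solves (2) forward in time, the equations eventually become singular. We instead locate the singular point first, let it determine $p$, and solve away from it in both directions.

*Proof.* Extend $r$ to $[0,\infty)$ by its final value, which changes neither $a_0$ nor $b_0$. For $0<x\le1$ put
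$$\varphi(x)=\exp\Big\{-\int_0^{-\log x}r(z)\,dz\Big\},\qquad L(x)=\varphi'(x)=\frac{r\,\varphi(x)}x,$$
where $r$ and $r'$ are evaluated at $-\log x$. Then $S_2=\varphi(S_1)$.

It suffices to find $p,q>0$ with $p+q=1$, and positive continuous nondecreasing functions $u,v$ on $[S_1(\tau),1]$ with $u(1)=v(1)=1$, such that
$$pu+qv=x,\qquad pu^a+qv^b=\varphi(x).\tag{3}$$
We can then take $H_1=-\log u(S_1)$ and $H_2=-\log v(S_1)$.

Write $\alpha=au^{a-1}$, which decreases in $u$, and $\beta=bv^{b-1}$, which increases in $v$. Differentiating (3) gives
$$pu'=\frac{\beta-L}{\beta-\alpha},\qquad qv'=\frac{L-\alpha}{\beta-\alpha}.\tag{4}$$
Both right sides lie in $(0,1)$ when $L$ is strictly between $\alpha$ and $\beta$. Steps 1–3 prove (a).

*Step 1: the singular point.* For each $x$ define
$$u_x=(a/L)^{1/(1-a)},\qquad v_x=(L/b)^{1/(b-1)},\qquad w=\frac{1/r-1/b}{1/a-1/b}\in(0,1),$$
$$p(x)=xw/u_x,\qquad q(x)=x(1-w)/v_x .$$
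These values give $\alpha=\beta=L$. They satisfy (3) at $x$, because
$$pu_x^a+qv_x^b=Lx\{w/a+(1-w)/b\}=Lx/r=\varphi(x).$$

At $x=1$ we have $a<L<b$, so $u_x,v_x<1$ and $p+q>1$. Near $x=0$ the function $r$ is constant. There $p$ and $q$ are constant multiples of $x^{(r-a)/(1-a)}$ and $x^{(b-r)/(b-1)}$, so both tend to zero.

Hence $p(x_*)+q(x_*)=1$ for some $x_*\in(0,1)$. Fix these weights, write $u_*,v_*$ for the corresponding values, and fix $0<x_0\le\min\{x_*,S_1(\tau)\}$.

*Step 2: leaving the singular point.* Let $\varepsilon>0$ be small. Solve (4) to the right of $x_*$ from $(u_*+\varepsilon,v_*+\varepsilon)$, and to the left from $(u_*-\varepsilon,v_*-\varepsilon)$. These solutions satisfy (3) up to additive constants of size $O(\varepsilon)$. Initially,
$$\alpha<L<\beta\ \text{ on the right},\qquad \beta<L<\alpha\ \text{ on the left}.\tag{5}$$

While (5) holds, $u$ and $v$ increase with $x$, so $|\beta-\alpha|$ grows with the distance from $x_*$. Also, $u$ and $v$ stay above a positive constant that does not depend on $\varepsilon$. This is clear on the right. On the left, use
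$$\alpha=a\,\frac{\varphi-qv^b+O(\varepsilon)}{x-qv+O(\varepsilon)},\qquad \beta=b\,\frac{\varphi-pu^a+O(\varepsilon)}{x-pu+O(\varepsilon)}.$$
On $[x_0,1]$ we have $a\varphi/x<L<b\varphi/x$ with a uniform margin. So a small $v$ would give $\alpha<L$, and a small $u$ would give $\beta>L$.

The solutions can therefore be continued until $L$ meets $\alpha$ or $\beta$. We show that this never happens. Almost everywhere, $x(\log L)'=r-1-r'/r$, and hence
$$r-r/a_0\le x(\log L)'\le b_0-1.$$

At a point where $\beta=L$ we have $qv'=1$, so
$$x(\log\beta)'=\frac{(b-1)x}{qv}\ge b-1-O(\varepsilon).$$
Thus $\beta/L$ is strictly increasing near that point.

At a point where $\alpha=L$ we have $pu'=1$ and $pu=apu^a/L\le ax/r+O(\varepsilon)$, so
$$x(\log\alpha)'=-\frac{(1-a)x}{pu}\le r-r/a+O(\varepsilon).$$
Thus $\alpha/L$ is strictly decreasing near that point.

Either conclusion contradicts (5) between $x_*$ and the first meeting point. So the solutions exist on $[x_*,1]$ and $[x_0,x_*]$. They are uniformly Lipschitz. Letting $\varepsilon\to0$, the Arzelà–Ascoli theorem gives a positive nondecreasing solution of (3) on $[x_0,1]$, and it satisfies $\alpha\le\beta$ at $x=1$.

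*Step 3: the values at $x=1$.* On the segment $pu+qv=1$ with $u,v>0$, the function $g=pu^a+qv^b$ has derivative $p(\alpha-\beta)$ with respect to $u$. The function
$$\log(\alpha/\beta)=\log(a/b)-(1-a)\log u-(b-1)\log v$$
is strictly convex on this segment. So $\{\alpha\le\beta\}$ is an interval on which $g$ is strictly decreasing. This interval contains both $(1,1)$ and $(u(1),v(1))$, and $g=1$ at both points. Hence $u(1)=v(1)=1$.

*Step 4: proof of (b).* Let $x^\circ$ solve $x+\varphi(x)=1$, and put $x_0=\min\{S_1(\tau),x^\circ/2\}$. Choose constants with $0<c\le L\le C$ on $[x_0,1]$. Choose an interval $I=[x^\circ-\eta,x^\circ]\subset[x_0,1]$ on which $L$ is Lipschitz, using its left limit at $x^\circ$. For $(a,b)=(1/N,N)$, direct calculation gives
$$\begin{aligned}\alpha\in[c,C]&\ \Longrightarrow\ u\asymp N^{-1},\quad u^a=1-N^{-1}\log N+O(N^{-1}),\\ \beta\in[c,C]&\ \Longrightarrow\ v^b\asymp N^{-1},\quad v=1-N^{-1}\log N+O(N^{-1}).\end{aligned}\tag{6}$$

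Adding the two equations (3) for the quantities of Step 1, we obtain, uniformly on $I$,
$$x+\varphi(x)=\{p(x)+q(x)\}\{1-N^{-1}\log N+O(N^{-1})\}.$$
For large $N$ there is therefore $x_*\in I$ with $p+q=1$, and $\Delta=x^\circ-x_*\asymp N^{-1}\log N$. By (3) and (6), $q\to x^\circ\in(0,1)$. Step 2 applies on $I$ once $N$ is large, and gives a monotone solution of (3) there.

We claim that, for large $N$, neither $\alpha$ nor $\beta$ lies in $[c,C]$ at $x=x_*\pm\Delta$. Suppose that $\alpha$ does along a subsequence. By (6), $u-u_*$ and $u^a-u_*^a$ are $O(N^{-1})$. By (3), $|v-v_*|$ and $|v^b-v_*^b|$ then both have order $\Delta$.

- On the left this is impossible, since $0<v^b\le v_*^b=O(N^{-1})$.
- On the right it gives $v^b\ge v_*^b(1+c'\Delta)^N\gg\Delta$ for some $c'>0$, which is also impossible.

The argument for $\beta$ is the same, with $(u^a,u)$ in place of $(v,v^b)$.

So at $x_*\pm\Delta$ the values $\alpha$ and $\beta$ lie on opposite sides of $[c,C]$. As (4) is continued outward they move further apart. Thus (5) persists across all jumps of $L$. The lower bound for $u,v$ in Step 2 and the argument of Step 3 apply unchanged. ∎

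Every trial satisfying A and B thus has exactly the same law as one in which a non-vanishing fraction of patients is harmed by an arbitrarily large factor. In particular, any upper 95% confidence bound for the larger hazard ratio that is valid over $\mathcal M_2$ is infinite with probability at least 0.95, at every sample size.

### 3.3 The Number Of Classes For Several Arms

A Cox class with extreme hazard ratios has its events in one arm after another. For a permutation $\sigma$ of $\{1,\dots,J\}$, define paths $e^\sigma$ and $\gamma^\sigma_N$ in $[0,1]^J$ by
$$e_j^\sigma(\rho)=\min\{1,\max\{0,\rho-\sigma(j)+1\}\},\qquad \gamma^\sigma_{N,j}(\rho)=1-\exp\{-N^{-\sigma(j)}\lambda\},$$
where $\lambda$ is determined by $\sum_j\gamma^\sigma_{N,j}(\rho)=\rho\in[0,J)$. If $\rho(t)<J$ is continuous and nondecreasing with $\rho(0)=0$, then $1-\gamma_N^\sigma(\rho(t))$ is a single Cox class.

**Lemma 1.** *The derivative $(\gamma_N^\sigma)'$ is a probability vector. As $N\to\infty$, it converges to $(e^\sigma)'$ uniformly on compact subsets of $[0,J)\setminus\{1,\dots,J-1\}$. Consequently $\gamma_N^\sigma\to e^\sigma$ uniformly and in total variation.*

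*Proof.* Put $z_j=N^{-\sigma(j)}\lambda$. The derivative has coordinate sum one and is proportional to $(N^{-\sigma(j)}e^{-z_j})_j$. For $\rho>0$ it is therefore proportional to $(z_je^{-z_j})_j$.

Let $\rho_N\to\rho\in(m-1,m)$, and pass to a subsequence on which each $z_j$ converges in $[0,\infty]$. Successive $z_j$ differ by a factor $N$, so at most one limit is finite and positive. Since $\rho$ is not an integer, exactly one is, namely the one with $\sigma(j)=m$. The derivative tends to the corresponding unit vector. If $\rho_N\to0$, then all $z_j\to0$ and the coordinate with $\sigma(j)=1$ dominates.

The last assertion follows by bounded convergence. ∎

Let $F_1,\dots,F_J$ be probability measures on a compact interval. An *ordered decomposition with $K$ classes* is a representation $F_j=\sum_{k\le K}G_{jk}$ with the following property. For each $k$, the measures $G_{1k},\dots,G_{Jk}$ have the same mass $\pi_k$, and can be listed so that each lies weakly to the left of the next.

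By compactness, a weak limit of tuples having such a decomposition also has one. For atomless measures, after discarding empty classes, the decomposition reads
$$F=\sum_k\pi_k\,e^{\sigma_k}(\rho_k),\qquad \rho_k=\pi_k^{-1}\sum_jG_{jk}.\tag{7}$$
Let $K_J$ be the least $K$ for which every atomless $J$-tuple has an ordered decomposition.

**Lemma 2.** *$J(J+1)/2-1\le K_J\le(J-1)^2+1$. In particular, $K_2=2$ and $K_3=5$.*

The upper bound uses the Birkhoff–von Neumann theorem in the form of Marcus and Ree (1959) [15]: a doubly stochastic $J\times J$ matrix is a convex combination of at most $(J-1)^2+1$ permutation matrices. Such decompositions play a similar role in open shop scheduling [16].

*Proof. Upper bound.* Choose $t_0\le\dots\le t_J$ with $\sum_jF_j(t_m)=m$. The matrix $P_{jm}=F_j(t_m)-F_j(t_{m-1})$ is doubly stochastic. Write it as a combination of permutations $\sigma_k$ with weights $\pi_k>0$. For $m=\sigma_k(j)$, let $G_{jk}$ be $\pi_k/P_{jm}$ times the restriction of $F_j$ to $[t_{m-1},t_m]$. This is an ordered decomposition.

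*Lower bound.* By closure under weak limits, it suffices to find finitely supported measures that need $\ell_J=J(J+1)/2-1$ classes. For $J=2$, put $F_1$ on two points and $F_2$ on a point between them.

For $J\ge3$, start from a $(J-1)$-tuple that needs $\ell_{J-1}$ classes, and let $W$ be its joint support. Choose points
$$y_-<W<y<y_{J-1}<\dots<y_1<y_+ ,$$
and put $\delta=\varepsilon^{J-1}$. Define a $J$-tuple as follows.

- Arm $j\le J-2$ has mass $\varepsilon^j$ at $y_j$.
- Arm $J-1$ has mass $\delta$ at each of $y_{J-1}$ and $y_+$.
- The remaining mass of each of these arms is proportional to its old measure.
- Arm $J$ has mass $\delta$ at $y_-$ and $1-\delta$ at $y$.

Suppose that $K$ classes suffice along a sequence $\varepsilon\to0$. We count the nonempty classes by size.

First, taking a weak limit and deleting arm $J$ gives a decomposition of the old tuple. So, along a subsequence, at least $\ell_{J-1}$ classes have weights bounded away from zero.

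Second, fix $j\le J-2$. Some class takes at least $\varepsilon^j/K>\delta$ of the atom at $y_j$. Its arm-$J$ part must charge $y$, so its arm-$j$ part lies to the right of $y$. Its weight is therefore in $[\varepsilon^j/K,\varepsilon^j]$.

Third, a class of weight above $2\delta$ charges $y$ in arm $J$ and charges $W$ in arm $J-1$. It lists arm $J-1$ before arm $J$, so it cannot charge $y_-$, $y_{J-1}$ or $y_+$. These three atoms are thus carried by classes of weight at most $2\delta$. If there were only one such class, its weight would be $2\delta$. Its arm-$J$ part would span $[y_-,y]$ and its arm-$(J-1)$ part would span $[y_{J-1},y_+]$. Every atom of arm 1 is interior to one of these two intervals, a contradiction. So there are at least two such classes.

For small $\varepsilon$ these ranges of weights are disjoint. Hence $K\ge\ell_{J-1}+(J-2)+2=\ell_J$. ∎

**Theorem 2 (Representation and testability).**

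*(a) Every trial satisfying A belongs to $\mathcal M_{J^2-J+2}$.*

*(b) If $K\ge K_J$, then at every sample size, every test of the hypothesis $S\in\mathcal M_K$ has power at most its level against every trial.*

*(c) If $K<K_J$, some trial with smooth positive hazards is at positive uniform distance from $\mathcal M_K$. There is a test whose rejection probability tends to zero on $\mathcal M_K$, and to one at every trial at positive distance from it.*

*Proof of (a).* Use $s=\sum_jF_j(t)\in[0,s_\tau]$ as the clock, where $s_\tau<J$. Extend each $F_j$ linearly so that $F_j(J)=1$. By A, the densities $f_j=dF_j/ds$ satisfy $f_j\ge c$ for some $c>0$, and $\sum_jf_j=1$.

*Step 1: a decomposition that tolerates perturbation.* We construct (7) with at most $(J-1)^2+1+J$ classes and with strictly increasing Lipschitz $\rho_k$. We also partition $[0,s_\tau]$ into finitely many closed segments. On each segment there will be $J$ *leading* classes $k(1),\dots,k(J)$ such that:

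1. class $k(j)$ has its events in arm $j$, and $\rho_{k(j)}$ avoids $\{1,\dots,J\}$;
2. the other classes satisfy $\sum\pi_k\rho_k'\le c/2$.

Put $\varepsilon=c/(16J)$. For $1\le m\le J-1$, put $t_m=m-J\varepsilon/2$ and $\bar t_m=m+1/2$. Let $t_0=\bar t_0=0$ and $t_J=\bar t_J=J$. These points cut $[0,J]$ into $2J-1$ intervals. For $1\le m\le J-1$, call $[t_m-\varepsilon/4,t_m+\varepsilon/4]$ a *window*.

On the windows set $g_j=(1-c/4)f_j$. On the rest of each interval, let $g_j$ be the constant that makes its integral over that interval equal to $\varepsilon/2$, or to $\varepsilon$ for the last interval. These constants lie in $(0,4\varepsilon]$. Thus $0<g_j<f_j$, and $\sum_jg_j\le c/4$ off the windows.

Each $g_j$ has mass $\varepsilon$ on each $[\bar t_{m-1},\bar t_m]$. For each of the $J$ cyclic shifts $\sigma$, form a class whose arm-$j$ part is $g_j$ on $[\bar t_{\sigma(j)-1},\bar t_{\sigma(j)}]$. These $J$ classes decompose $g$. They lead on the windows, where the remaining density totals $c/4$.

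The remainder $f_j-g_j$ has mass $1-J\varepsilon$ in each arm, and for $1\le m\le J-1$,
$$\sum_j\int_0^{t_m}(f_j-g_j)=t_m-J(m-\tfrac12)\varepsilon=m(1-J\varepsilon).$$
The construction of Lemma 2 therefore applies with cut points $t_m$, and gives at most $(J-1)^2+1$ further classes.

We change only how these classes share arm $j$ on $[t_{m-1},t_m]$. They divide the fraction $c/4$ of $f_j-g_j$ in proportion to their weights. They take the rest one after another in time, each until it has received its mass. Off the windows, the class whose turn it is in arm $j$ leads, and the non-leading density totals at most $c/4+c/4$. Cutting at the ends of windows and turns gives properties 1 and 2.

*Step 2: replacing ordered classes by Cox classes.* We show by induction over the segments that, for large $N$, there are continuous nondecreasing $\rho_k^N$, starting from zero and converging uniformly to $\rho_k$, such that
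$$F=\sum_k\pi_k\gamma_N^{\sigma_k}(\rho_k^N).\tag{8}$$

On the next segment, give each non-leading $\rho_k^N$ the same increments as $\rho_k$. By property 2, the vector
$$d_N=f-\sum_{k\text{ non-leading}}\pi_k\rho_k'\,(\gamma_N^{\sigma_k})'(\rho_k^N)$$
has entries in $[c/2,1]$. Put $Y_j=\pi_{k(j)}\rho^N_{k(j)}$, and solve $\Gamma_N(Y)\,Y'=d_N$, where column $j$ of $\Gamma_N$ is $(\gamma_N^{\sigma_{k(j)}})'(\rho^N_{k(j)})$. This equation preserves (8).

By property 1 and Lemma 1, $\Gamma_N$ tends to the identity uniformly on a fixed neighborhood, within the nonnegative orthant, of the path $(\pi_{k(j)}\rho_{k(j)})_j$. In that neighborhood the equation has an absolutely continuous solution, and $Y'=d_N+o(1)$ is positive.

The integral of $d_N$ is the increment of $F-\sum_{\text{non-leading}}\pi_k\gamma_N^{\sigma_k}(\rho_k^N)$. By Lemma 1 and (7), it converges uniformly to the increment of $(\pi_{k(j)}\rho_{k(j)})_j$. So the solution stays in the neighborhood throughout the segment and converges to that path.

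This completes the induction. Since $\rho_k(s_\tau)<J$, all baselines are finite for large $N$.

*Proof of (b).* Extend the $F_j$ to atomless distributions on $[0,\tau+1]$ and take the decomposition (7). Replace each $e^{\sigma_k}(\rho_k)$ by $\gamma_N^{\sigma_k}(\min\{\rho_k,J-1/N\})$. This gives members of $\mathcal M_K$.

Composition with a monotone function does not increase total variation. By Lemma 1, these members therefore converge to $F$ in total variation. So do the laws of the censored samples of any fixed size, and hence the rejection probabilities of any test.

*Proof of (c).* Suppose that every trial with smooth positive hazards is a uniform limit of members of $\mathcal M_K$. We show that $K\ge K_J$.

Call an atomless tuple $F$ of probability measures on $[0,\tau]$ a *staircase* if $[0,\tau]$ splits into finitely many intervals, each charged by at most one arm. Its survival functions are uniform limits of trials with smooth positive hazards, and hence of members of $\mathcal M_K$.

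Pass to a subsequence along which the weights converge, all ratios $\theta_{ik}/\theta_{jk}$ converge in $[0,\infty]$, and the measures $\pi_k(1-e^{-\theta_{jk}H_k})$ converge weakly to limits $G_{jk}$. Then $\sum_kG_{jk}=F_j$. So the limits are atomless and their distribution functions converge pointwise. Each $G_{jk}$ has mass at most the limiting $\pi_k$, and summing over $k$ forces equality.

Fix $k$ with $\pi_k>0$ and arms $i\ne j$. Put $U_j=1-G_{jk}/\pi_k$ and $\kappa=\lim\theta_{ik}/\theta_{jk}$.

- If $0<\kappa<\infty$, then $U_i=U_j^\kappa$. Both arms then charge a common interval of the staircase, which is impossible.
- If $\kappa=\infty$, then $U_j(t)<1$ implies $U_i(t)=0$. So $G_{ik}$ lies to the left of $G_{jk}$.
- If $\kappa=0$, the order is reversed.

Every staircase therefore has an ordered decomposition with $K$ classes. Staircases are weakly dense, so $K\ge K_J$.

For the test with $n$ patients, reject when the Kaplan-Meier curves are at uniform distance more than $n^{-1/4}$ from $\mathcal M_K$. Their uniform error on $[0,\tau]$ is $O_p(n^{-1/2})$ [17, Section IV.3], which gives both limits. ∎

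### 3.4 Identification With One More Arm

We use two published results.

• **The converse of Abel's theorem** ([18]; [19, Theorem 4.1.1]). Let $C_1,\dots,C_d$ be germs of complex curves in $\mathbb P^K$, $K\ge2$, meeting a hyperplane transversally at distinct points. Let $P_i(\nu)$ be the intersection of $C_i$ with a nearby hyperplane $\nu$. If there are nonzero holomorphic 1-forms $\omega_i$ on $C_i$ with $\sum_iP_i^*\omega_i=0$, then the germs lie on an algebraic curve. (Such a relation forces $d\ge3$.)

• **O-minimality of the real exponential field** [20]. Consider sets defined by first-order formulas involving polynomials and the exponential function. By [21], such definable sets have a dimension that obeys the usual rules for fibers, products and projections. A definable subset of $\mathbb R^m$ has interior if its dimension is $m$, and is Lebesgue null otherwise. Definable families of nonempty sets admit definable selections, and a definable map on an open set is $C^1$ on a dense open subset.

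The use of Abel's converse for hypersurfaces that are sums of curves in two ways goes back to Lie and Wirtinger; see Little (1983) [22]. The dimension count below follows an idea of Sontag (2002) [23].

Write $\psi=(\pi,\theta)$, and define $\Phi_\psi(s)=\big(\sum_k\pi_ke^{-\theta_{jk}s_k}\big)_{j\le J}$ for $s\in\mathbb R^K$. Then (1) reads $S(t)=\Phi_\psi(H(t))$.

**Lemma 3.** *Let $\psi$ satisfy C, and let $\tilde\psi$ be any $K$-class parameter. Suppose $\Phi_{\tilde\psi}(\tilde s(s))=\Phi_\psi(s)$ for a $C^1$ map $\tilde s$ on a nonempty open set. Then, on a nonempty open subset, $(\tilde\psi,\tilde s(s))$ is a relabelling of $(\psi,s)$.*

*Proof.* We first use only arms $1,\dots,K+1$. Put $\xi_k(s_k)=(\theta_{jk}e^{-\theta_{jk}s_k})_{j\le K+1}$, and define $\tilde\xi_l$ likewise. The determinants $\det(\xi_1,\dots,\xi_K,\xi_k')$ are analytic in $s$, and by C they are nonzero at $s=0$. After shrinking the open set, none of them vanishes.

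Then $\Phi_\psi$ parametrizes a hypersurface in $\mathbb R^{K+1}$. With normal vector $\nu$, its second fundamental form is $\operatorname{diag}(-\pi_k\,\nu\cdot\xi_k')$, which is nondegenerate. By the chain rule, $\tilde s$ is a local diffeomorphism and $\Phi_{\tilde\psi}$ is a second regular parametrization of the same hypersurface. In particular all $\tilde\pi_l>0$.

The Gauss map is locally invertible. So $s$ and $\tilde s$ are analytic functions of $\nu$, satisfying
$$\nu\cdot\xi_k(s_k)=0,\qquad \nu\cdot\tilde\xi_l(\tilde s_l)=0 .$$
These roots are simple, because the second fundamental form is diagonal and nondegenerate in both parametrizations.

Extend these functions to complex $\nu$. Each $\xi_k$ and $\tilde\xi_l$ then defines a germ of a curve in $\mathbb P^K$ that meets the hyperplane $\nu$ transversally. Differentiating the first coordinate of $\Phi_\psi(s)=\Phi_{\tilde\psi}(\tilde s)$ gives
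$$\sum_k\pi_ke^{-s_k}ds_k-\sum_l\tilde\pi_le^{-\tilde s_l}d\tilde s_l=0.$$

After moving $\nu$ slightly, any two intersection points are either distinct or equal for all nearby $\nu$. In the second case the germs coincide. We add the forms on coinciding germs and discard any germ whose total form is zero. The points $[\xi_1],\dots,[\xi_K]$ are distinct, since these vectors are independent.

Suppose the germ of $\xi_k$ coincides with that of no $\tilde\xi_l$. Its form is then nonzero, so by Abel's converse it lies on an algebraic curve. But two of its affine coordinates are multiples of $e^{(1-\theta_{2k})s_k}$ and $e^{(1-\theta_{3k})s_k}$, and by C these functions are algebraically independent. This is a contradiction.

So after relabelling, $\tilde\xi_k(\tilde s_k)$ is parallel to $\xi_k(s_k)$ for every $k$. Differentiate all $K+1$ coordinates of $\Phi_\psi(s)=\Phi_{\tilde\psi}(\tilde s)$ and use the independence of the $\xi_k$. This gives
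$$\pi_k\theta_{jk}e^{-\theta_{jk}s_k}ds_k=\tilde\pi_k\tilde\theta_{jk}e^{-\tilde\theta_{jk}\tilde s_k}d\tilde s_k,\qquad j\le K+1 .$$

The ratio of the equations for $j=2$ and $j=1$ shows that $\tilde s_k=As_k+B$ for constants $A,B$. The equation for $j=1$ gives $A=1$. Comparing exponents gives $\tilde\theta_{jk}=\theta_{jk}$, and comparing coefficients gives $\pi_k=\tilde\pi_ke^{-\theta_{jk}B}$. Since $\theta_{2k}\ne1$, we get $B=0$ and $\tilde\pi_k=\pi_k$.

Thus $\tilde s=s$ on an open set. Differentiating the remaining coordinates in $s_k$ gives $\tilde\theta_{jk}=\theta_{jk}$ for $j>K+1$ as well. ∎

**Theorem 3 (Identification).**

*(a) Assume C and D. With probability one, (1) is the only representation of $S$ with at most $K$ classes, up to relabelling. No condition is imposed on the competing representations.*

*(b) Let $J\le K$. Suppose all $\pi_k>0$, the matrix $(\theta_{jk})$ has rank $J$, and the $H_k$ have continuous positive derivatives. Then there is $\tau'>0$ such that every $\tilde\psi$ near $\psi$ reproduces $S$ exactly on $[0,\tau']$, with suitable baselines.*

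*Proof.* (a) For each $\tilde\psi$, let $B_{\tilde\psi}$ be the set of $s\in\mathbb R^K$ for which some $\tilde s$ satisfies $\Phi_{\tilde\psi}(\tilde s)=\Phi_\psi(s)$ while $(\tilde\psi,\tilde s)$ is not a relabelling of $(\psi,s)$. These sets form a definable family. If one of them had interior, a $C^1$ selection of $\tilde s$ would contradict Lemma 3. So each has dimension at most $K-1$.

The parameter $\tilde\psi$ ranges over a set of dimension $KJ-1$. With $m=KJ$, the set $E=\bigcup_{\tilde\psi}(B_{\tilde\psi})^m\subset\mathbb R^{Km}$ has dimension at most
$$KJ-1+m(K-1)=Km-1 .$$
It is therefore null. By D, with probability one, no $m$ distinct rational times in $(0,\tau]$ give $(H(t_1),\dots,H(t_m))\in E$.

On this event, let $(\tilde\psi,\tilde H)$ be any representation of $S$. Then $(\tilde\psi,\tilde H(t))$ is a relabelling of $(\psi,H(t))$ at all but finitely many rational times. The vectors $\theta_k$ are distinct, so the relabelling does not depend on $t$. Continuity extends it to all times.

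(b) Choose $J$ classes whose columns of $(\theta_{jk})$ are independent, and keep the other baselines fixed. Near $(t,\tilde\psi)=(0,\psi)$, the implicit function theorem solves $\Phi_{\tilde\psi}(\tilde H(t))=S(t)$ for the chosen baselines. The solution is $C^1$ in $(t,\tilde\psi)$. By uniqueness, it vanishes at $t=0$ and equals $H$ at $\tilde\psi=\psi$. By continuity, its time derivatives are positive in a neighborhood. ∎

### 3.5 The Semi-Supervised Situation

We now turn to the design of [3]. There are two arms. Each patient would or would not respond to the experimental drug, which defines two principal strata [24]. The stratum $R\in\{1,2\}$ is recorded only in the experimental arm.

The data determine the stratum probabilities $w_1,w_2>0$, the experimental curves $S_{2|1},S_{2|2}$, and the pooled control curve $S_1$. Without a model, every *split*
$$S_1=w_1S_{1|1}+w_2S_{1|2}$$
into two survival curves is compatible with the data.

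A *labelled $K$-class model* is a mixture (1) in which each class lies within one stratum. The case $K=2$ is the model of [3] without baseline covariates. Call a survival curve *regular* if its hazard is piecewise Lipschitz and bounded away from zero on $[0,\tau]$.

**Theorem 4 (Observed response).** *Suppose $S_1$, $S_{2|1}$ and $S_{2|2}$ are regular.*

*(a) Every split into regular curves is realized by a labelled four-class model that fits the data exactly. In particular, four classes always fit.*

*(b) Let $\theta>0$ be such that $(S_1-w_2S_{2|2}^{1/\theta})/w_1$ is regular. Then a labelled three-class model fits exactly, with stratum 2 forming a single class of hazard ratio $\theta$. If the data come from a labelled two-class model with regular curves, this holds for all $\theta$ in an open interval around the true value.*

*(c) Some regular data are fitted by no labelled three-class model.*

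*Proof.* (a) Apply Theorem 1 to $(S_{1|R},S_{2|R})$ in each stratum. The split $S_{1|1}=S_{1|2}=S_1$ is always available.

(b) Put $S_{1|2}=S_{2|2}^{1/\theta}$ and apply Theorem 1 in stratum 1. The density of the resulting $S_{1|1}$ depends continuously on $\theta$ in the uniform norm, and so does its value at $\tau$. Regularity is therefore an open condition in $\theta$.

(c) Take $w_1=w_2=1/2$ and times $t_1<t_2$ with $S_1(t_1)=0.9$ and $S_1(t_2)=0.1$. Let both experimental curves lie in $(0.4,0.6)$ at both times. Every split has $S_{1|R}(t_1)\ge0.8$ and $S_{1|R}(t_2)\le0.2$. So the two arms cross within each stratum, and each stratum needs at least two classes. ∎

## 4 Examples

### 4.1 Multiple Crossings And Delayed Effects

Let $r(z)=1+\frac15\cos(10z)$. The cumulative hazards differ by $\sin(10z)/50$, so the curves cross nine times before control survival falls to 5%. Here $0.8\le r\le1.2$ and $|r'|\le2$, which gives $b_0\le3.7$ and $1/a_0\le4.375$. By Theorem 1(a), two classes with hazard ratios $0.2$ and $4$ reproduce these curves exactly, for any length of follow-up.

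In the usual delayed effect model, $r$ equals one up to some time and a smaller constant afterwards. By Theorem 1(b), these curves also arise exactly from two classes with constant hazard ratios.

### 4.2 Proportional Hazards

If $r\equiv\theta$, then $a_0=\min\{1,\theta\}$ and $b_0=\max\{1,\theta\}$. For instance, a trial with constant hazard ratio $0.7$ is also a Dual Cox model with any pair $a<0.7$ and $b>1$.

If the two curves are identical, every pair $a<1<b$ is possible. In this case (3) gives $p(u^a-u)=q(v-v^b)$, and both sides are maximal at the singular point. Hence
$$p=\frac{\mu(b)}{\mu(a)+\mu(b)},\qquad \mu(\theta)=|1-\theta|\,\theta^{\theta/(1-\theta)}.\tag{9}$$

### 4.3 PRIME And PACCE Trials

The hazard ratios reported in [3] for responders and non-responders are $(0.10,\,3.52)$ in PRIME and $(0.21,\,5.26)$ in PACCE. By (9), these same pairs produce identical curves in the two arms when $p\approx0.38$ and $p\approx0.51$, respectively.

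This does not show that the estimates are wrong, because they also use response labels and baseline covariates. It shows that effects of this size need leave no trace in the Kaplan-Meier plot. Support for them must come from the labels and the covariate model.

## 5 Conclusion and Discussion

### 5.1 Conclusion

Two latent Cox classes reproduce every regular two-arm trial. A good fit of the Dual Cox model to two survival curves is therefore no evidence that the subgroups exist, and it places no upper limit on the size of their effects.

A third arm changes this completely. The two-class model becomes refutable and is almost always identified. Three arms can also refute three or four classes, but not five. In general, $J$ arms identify almost every mixture of up to $J-1$ classes, and can refute mixtures up to a size of order $J^2$.

Recording response in the experimental arm also makes the two-class model refutable. However, identification then depends on each response group being a single Cox class.

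### 5.2 Discussion

Our theorems treat the arm as the only covariate. They apply within strata if weights and baselines may vary between strata. A continuous covariate that is assumed to act log-linearly imposes further restrictions, which we have not studied. Prior bounds on the subgroup hazard ratios also impose restrictions, although by Theorem 1(a) they cannot exclude a trial once they admit some $a<a_0$ and $b>b_0$.

Two questions remain open. We have determined $K_J$ exactly for $J=2,3$, but only within a factor of two in general; for example, $K_4$ is 9 or 10. Also, Theorem 3 concerns the population curves, and gives no rate at which the subgroup effects can be estimated from $K+1$ arms.
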